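# Groups versus Factors: The Sharp Exponent of Subspace Clustering for Panel Data with Smooth Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares subspace clustering (LSSC) for panel data when there is no true grouping and the unobserved effects are smooth functions of a $q$-dimensional latent type. We show that the best fit by $k$ groups with $d$ factors each has mean squared error of order $k^{-2/\rho_d}$, up to a power of $\log k$, where $\rho_d$ solves an explicit lattice point problem. This holds for all fixed $q$ and $d$, provided that the type has a density bounded above and below and that the derivatives of the effects up to order $d$ are linearly independent at one point. Unequal subspace dimensions are also covered. The effective dimension $\rho_d$ starts at $q$, falls by one half with each factor until $d=q+1$, and then does not move until $d=2q+1$. With independent sub-Gaussian errors, idiosyncratic variation in the regressors and proportional panel dimensions $N$ and $T$, the smallest squared error of LSSC over $k$ is $N^{-2/(2+\rho_d)}$ up to logarithms. A penalized choice of $k$ attains it.

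## 1. Introduction

Units in a panel differ in unrecorded ways that change over time and are correlated with the regressors. Interactive fixed effects control for these differences by placing the time paths of all units in one low-dimensional subspace (Bai, 2009). Grouped fixed effects allow only finitely many paths (Bonhomme & Manresa, 2015). Grouped factor models combine the two devices (Ando & Bai, 2016). Duan, Gao, Qu & Ng (2019) treated the combination as a subspace clustering problem and proposed the LSSC estimator, which fits $k$ subspaces of dimensions $d_1,\dots,d_k$.

Duan et al. motivated LSSC as a more flexible alternative to $K$-means. They also observed that in practice $k$ is a tuning choice with no true value, and they left its determination to future work. This raises a basic question. If the heterogeneity is continuous, how well can $k$ groups with $d$ factors each reproduce it, and how many groups is one more factor worth?

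Parts of the answer are known when the heterogeneity has $q$ latent dimensions. For $K$-means, the squared error has order $k^{-2/q}$ (Graf & Luschgy, 2000), and this rate underlies the analysis of grouped fixed effects by Bonhomme, Lamadon & Manresa (2022). Canas, Poggio & Rosasco (2012) used tangent spaces to obtain the upper bound $k^{-4/q}$ for affine subspaces of dimension $q$. Freeman & Weidner (2023) studied one subspace of growing dimension, and Feng (2023) studied local principal components. Approximation by a library of subspaces also appears in model reduction (Temlyakov, 1998; Bonito et al., 2021).

To our knowledge, the optimal exponent for general $q$ and $d$ has not been determined. The difficulty is the lower bound. The types close to a cluster centre lie in a ball, whereas the types close to a subspace can form a long, curved or disconnected set, whose best shape changes with the required accuracy.

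Under the smoothness and nondegeneracy conditions of Section 2, our contributions are as follows.

(i) We determine the exponent for every $q$ and all bounded dimensions $d_1,\dots,d_k$. The upper and lower bounds differ by a logarithmic factor, and each is attained in some case.

(ii) We evaluate the exponent for $d\le 2q$ and for large $d$. In particular, $2q$ factors per group give no better exponent than $q+1$.

(iii) For independent sub-Gaussian errors, we bound the error of the global LSSC minimizer from both sides. When the regressors depend linearly on the effects, we show that the asymptotic bias of the slope is at most of order $k^{-2/\rho_d}$, and that this exponent cannot be improved.

(iv) For such errors and proportional $N$ and $T$, we give a criterion that selects $k$ at the optimal rate, up to logarithms.

The main step of the lower bound converts a volume estimate into a dimension count for truncated power series. That count is modelled on the jet scheme arguments of Mustață (2002) and Ein, Mustață & Yasuda (2003), and on the reduction to monomials in de Fernex, Ein & Mustață (2004). Demailly & Kollár (2001) proved related uniform estimates for complex volumes.

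Section 2 describes the model, and Section 3 defines the estimator and the effective dimension. Section 4 states the rates. Section 5 treats the choice of $k$ and effects of limited smoothness, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2. Model Description

Consider the model
$$
y_{it}=x_{it}'\beta+\eta_{it}+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
$$
where $x_{it}\in\mathbb R^p$. The unobserved effects are determined by a latent type $\xi_i\in[0,1]^q$ through
$$
T^{-1/2}(\eta_{i1},\dots,\eta_{iT})'=h(\xi_i),
$$
where $h:[0,1]^q\to\mathbb R^T$ is unknown and nonrandom. If $\eta_{it}=f_t'\lambda_i$ with $F'F/T=I$, then $h(\xi_i)$ is an isometric copy of the loading $\lambda_i$. We do not bound the total number of factors.

Fix an integer $D$, which bounds the fitted dimensions, and a constant $L\ge1$. Neither depends on $N$ or $T$. Multi-indices are denoted by $\gamma\in\mathbb N_0^q$.

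**Assumption A.** The $\xi_i$ are independent with a common law $P$, whose density on $[0,1]^q$ lies between $1/L$ and $L$.

**Assumption B.** The map $h$ is $D+1$ times continuously differentiable, and $\|\partial^\gamma h\|\le L$ for $|\gamma|\le D+1$.

**Assumption C.** At some point $\xi_0$, the matrix with columns $\partial^\gamma h(\xi_0)/\gamma!$, $|\gamma|\le D$, has full column rank and smallest singular value at least $1/L$.

**Remark 1.** Assumption C is used only for lower bounds. Some such condition is needed, because the error vanishes when the subspace model is exact. It requires the effects to span at least $\binom{q+D}{D}$ dimensions. As an example, let $\eta_{it}=\exp(\xi_i'f_t)$ and condition on an i.i.d. sequence $f_t$ that is bounded and has a density. The Gram matrix of the derivatives at $\xi_0=0$ converges to a positive definite moment matrix. Assumptions B and C therefore hold almost surely for all large $T$, for any fixed $D$.

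## 3. Parameter Estimation and Clustering

### 3.1. Estimation procedure

Let $\mathcal F_{k,d}$ be the set of $T\times N$ matrices whose columns lie in a union of $k$ linear subspaces of dimension at most $d$. For a fixed compact set $\mathcal B$, the LSSC estimator is
$$
(\hat\beta_k,\hat H_k)\in\mathop{\arg\min}_{b\in\mathcal B,\ A\in\mathcal F_{k,d}}Q(b,A),\qquad
Q(b,A)=\frac1{NT}\sum_{i,t}(y_{it}-x_{it}'b-A_{ti})^2 .
$$
Our results concern any global minimizer. Write $SSR_k$ for the minimum and $H$ for the matrix of the $\eta_{it}$. With $\|A\|_{NT}^2=(NT)^{-1}\sum A_{ti}^2$, define
$$
R_k=\|\hat\beta_k-\beta\|^2+\|\hat H_k-H\|_{NT}^2,\qquad
\hat m_{k,d}=\min_{A\in\mathcal F_{k,d}}\|H-A\|_{NT}^2 .
$$

### 3.2. Subspace clustering and the effective dimension

The population version of $\hat m_{k,d}$ is
$$
m_{k,d}=\inf_{\dim S_j\le d}\int\min_{1\le j\le k}\operatorname{dist}^2\{h(\xi),S_j\}\,P(d\xi).
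$$

**Definition 1.** For $w\in(0,1]^q$, let $\Gamma(w)=\{\gamma\in\mathbb N_0^q:\gamma'w<1\}$. The *effective dimension* is
$$
\rho_d=\min\{w_1+\dots+w_q:\ w\in(0,1]^q,\ \#\Gamma(w)\le d\}.
$$
For an integer $1\le s\le d$, let $\rho_{d,s}$ be the same minimum over $w\in[1/s,1]^q$.

Every feasible $w$ has $w_l\ge1/d$, since otherwise $\Gamma(w)$ contains $d+1$ multiples of the unit vector $e_l$. Thus $\rho_d=\rho_{d,d}$ and $q/d\le\rho_d\le q$. The feasible sets are compact, so the minima exist.

To interpret the definition, consider a box of types with sides $\epsilon^{w_1},\dots,\epsilon^{w_q}$. Only the Taylor terms indexed by $\Gamma(w)$ can exceed order $\epsilon$, and each costs one factor. About $\epsilon^{-(w_1+\dots+w_q)}$ such boxes cover the cube. Our main theorem says that no other choice of subspaces has a better exponent.

**Remark 2.** In algebraic terms, $\rho_d$ is the smallest log canonical threshold of a monomial ideal of colength at most $d$; see Howald (2001). We do not use this description.

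## 4. Asymptotic Properties

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $(q,D,L)$ and, in Theorems 3–5, on $\mathcal B$, the error law and the penalty constant.

### 4.1. Rate of the clustering procedure

**Theorem 1.** *Suppose that Assumptions A–C hold and $1\le d_1,\dots,d_k\le D$. Let $\epsilon_*\in(0,1]$ solve*
$$
\sum_{j=1}^k\epsilon_*^{\rho_{d_j}}=1,
$$
*and put $\rho=\min_j\rho_{d_j}$ and $\underline\epsilon=\epsilon_*(\log 3k)^{-(q-1)/\rho}$.*

*(i) There are subspaces with $\dim S_j\le d_j$ such that $\min_j\operatorname{dist}\{h(\xi),S_j\}\le C\epsilon_*$ for every $\xi$.*

*(ii) For all subspaces with $\dim S_j\le d_j$,*
$$
P\Big[\min_j\operatorname{dist}\{h(\xi),S_j\}>c\,\underline\epsilon\Big]\ge c .
$$

*(iii) With probability at least $1-C/N$, statement (ii) holds for the empirical law of $\xi_1,\dots,\xi_N$, simultaneously for all $k\le cN/\log N$, all dimensions $d_j\le D$ and all subspaces.*

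*In particular, for $d\le D$ and all $k\ge1$,*
$$
c\,\{k(\log 3k)^{q-1}\}^{-2/\rho_d}\ \le\ m_{k,d}\ \le\ C\,k^{-2/\rho_d}.\tag{1}
$$

**Remark 3.** Parts (i) and (ii) also bound the criterion based on any nonnegative nondecreasing function of the distance. When $\|h\|\ge1/L$, distance and angle are comparable, so the angular criterion of Duan et al. is covered. The proof also gives (1) for affine subspaces of dimension $d-1$. Thus $d=1$ corresponds to $K$-means and $d=q+1$ to tangent spaces.

**Theorem 2.**

*(i) For $1\le d\le q+1$, $\rho_d=q-(d-1)/2$.*

*(ii) For $q+1\le d\le2q$, $\rho_d=q/2$, whereas $\rho_{2q+1}\le q/2-1/6$.*

*(iii) For all $d$, $\rho_d\ge q(q!\,d)^{-1/q}$. For fixed $q$, the ratio of the two sides tends to one as $d\to\infty$.*

*(iv) Under Assumptions A–C, the upper bound in (1) is the true order when $d=1$. The lower bound is the true order when $q=2$ and $d=4\le D$.*

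For example, four latent dimensions give the following values, with logarithms omitted.

| Factors per group | 1 | 2 | 3 | 4 | 5, 6, 7 or 8 |
|---|---|---|---|---|---|
| $\rho_d$ | $4$ | $7/2$ | $3$ | $5/2$ | $2$ |
| Groups needed for root mean squared error $\epsilon$ | $\epsilon^{-4}$ | $\epsilon^{-7/2}$ | $\epsilon^{-3}$ | $\epsilon^{-5/2}$ | $\epsilon^{-2}$ |

The proofs of Theorems 1 and 2 are in Sections S2 and S3.

### 4.2. Rates of the estimators

**Assumption D.** The regressors are $x_{it}=\mu_{it}+u_{it}$, where $(NT)^{-1}\sum\|\mu_{it}\|^2\le L^2$ and the $\mu_{it}$ may depend arbitrarily on the types. The vectors $(\varepsilon_{it},u_{it})$ are i.i.d. over $i$ and $t$ and independent of all $\xi_i$ and $\mu_{it}$. Their law is fixed, centred and sub-Gaussian, with $E(\varepsilon_{it}u_{it})=0$, $\sigma^2=E\varepsilon_{it}^2>0$ and $\Omega=E(u_{it}u_{it}')$ positive definite. The set $\mathcal B$ contains the unit ball centred at $\beta$.

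Fix $d\le D$ and put $\zeta_k=(k/N+1/T)\log(NT)$.

**Theorem 3.** *Under Assumptions A–D, with probability tending to one as $N,T\to\infty$,*
$$
c\,\{k(\log 3k)^{q-1}\}^{-2/\rho_d}\le R_k\le C\big(k^{-2/\rho_d}+\zeta_k\big)\qquad\text{for all }k\le cN/\log N .
$$

Let $M_l$ be the $T\times N$ matrix of the $l$-th coordinates of the $\mu_{it}$.

**Theorem 4.** *Under Assumptions A–D, with probability tending to one as $N,T\to\infty$, the following hold for all $k\le cN/\log N$.*

*(i) If $M_l=\Pi_lH$ for $T\times T$ matrices $\Pi_l$ of operator norm at most $L$, then*
$$
\|\hat\beta_k-\beta\|\le C\big(k^{-2/\rho_d}+\zeta_k^{1/4}\big).
$$

*(ii) If $p=1$ and $\mu_{it}=\eta_{it}$, then*
$$
\Big|\hat\beta_k-\beta-\frac{\hat m_{k,d}}{\Omega+\hat m_{k,d}}\Big|\le C\zeta_k^{1/4},
$$
*and $\hat m_{k,d}$ satisfies both bounds in (1).*

Part (ii) shows that the exponent in part (i) is sharp. Both theorems are proved in Section S4.

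## 5. Model Selection and Possible Extensions

### 5.1. Determining the number of subspaces

For a constant $\kappa$, let
$$
\hat k\in\mathop{\arg\min}_{1\le k\le N}\ (SSR_k+\kappa\zeta_k).
$$

**Theorem 5.** *Suppose that Assumptions A–D hold, $T/N$ has a positive finite limit, and $\kappa$ is sufficiently large. With probability tending to one,*
$$
N^{-2/(2+\rho_d)}(\log N)^{-C}\le\min_{1\le k\le N}R_k\le R_{\hat k}\le C\Big(\frac{\log N}{N}\Big)^{2/(2+\rho_d)} .
$$
*Moreover, $\log\hat k/\log N\to\rho_d/(2+\rho_d)$ in probability.*

The lower bound concerns LSSC with $d$ factors per group. It is not a minimax bound over all estimators.

### 5.2. Effects of limited smoothness

Let $\mathcal C^s$ be the class of $s$ times continuously differentiable maps $h:[0,1]^q\to\mathbb R^T$, with $T$ arbitrary, such that $\|\partial^\gamma h\|\le1$ for $|\gamma|\le s$.

**Theorem 6.** *Under Assumption A, for integers $1\le s\le d\le D$ and all $k\ge1$,*
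$$
c\,\{k(\log 3k)^{q-1}\}^{-2/\rho_{d,s}}\le\sup_{h\in\mathcal C^s}m_{k,d}\le C\,k^{-2/\rho_{d,s}} .
$$

Since $\rho_{d,1}=q$, a bounded number of factors cannot improve the worst-case exponent of $K$-means when only one derivative is controlled.

## 6. Concluding Remarks

For smooth and nondegenerate heterogeneity, giving each group $d$ factors replaces the latent dimension $q$ by $\rho_d$ in the rate of grouped approximation. Under the error conditions above, the same number governs the slope bias in linear designs and the appropriate number of groups.

Several questions remain open. We have not found the exact power of the logarithm for every $(q,d)$, and our constants are not explicit. Effects that span too few dimensions for Assumption C may admit faster rates. We have also not addressed the computation of the global minimizer.

## Supplementary Materials

### S1. Standard results

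**Fact 1** (van den Dries, 1998). Sets and functions defined from polynomial inequalities by finitely many real quantifiers are semialgebraic. A semialgebraic family of sets $\{E_y\}$ has finite VC dimension, and its members have a bounded number of connected components. There is a semialgebraic function selecting a point from each nonempty $E_y$.

**Fact 2** (Puiseux's theorem with parameters; Pawłucki, 1984). Given finitely many bounded semialgebraic functions $g(\epsilon,z)$ on $(0,1)\times(0,1)^q$, there are an integer $\nu\ge1$ and a point $z_0\in(0,1)^q$ such that each $g(\tau^\nu,z)$ agrees with a convergent power series in $(\tau,z-z_0)$, for $\tau>0$ and $(\tau,z)$ near $(0,z_0)$.

**Fact 3** (Chevalley's theorem; Grothendieck, 1966, Theorem 13.1.3). Let $Z\subset\mathbb C\times\mathbb C^n$ be an algebraic set with fibres $Z_\theta$. The local dimension $\dim_\chi Z_\theta$ is an upper semicontinuous function of $(\theta,\chi)\in Z$.

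**Fact 4** (Kergin, 1980; Micchelli, 1980). Let $g$ be $d$ times continuously differentiable on a convex set containing $a_0,\dots,a_d$. The polynomial
$$
\xi\mapsto\sum_{j=0}^d\int_{\Sigma_j}g^{(j)}(\pi_0a_0+\dots+\pi_ja_j)[\xi-a_0,\dots,\xi-a_{j-1}]\,d\pi
$$
agrees with $g$ at $a_0,\dots,a_d$. Here $\Sigma_j$ is the $j$-simplex with uniform measure of mass $1/j!$. By linearity, $g$ may be vector valued.

**Fact 5** (see Boucheron, Bousquet & Lugosi, 2005, Section 5). For a semialgebraic family of sets, with probability at least $1-1/N$ the empirical law satisfies $P_N(E)\le2P(E)+C\log N/N$ for every member $E$. The constant depends only on the VC dimension.

### S2. The volume captured by one subspace

Let $v(\xi)=(\xi^\gamma)_{|\gamma|\le d}\in\mathbb R^n$ be the Veronese map, where $n=\binom{q+d}{d}$. For $1\le s\le d$, a subspace $S\subset\mathbb R^n$ and $\epsilon>0$, define
$$
E_s(S,\epsilon)=\big\{\xi\in[-1,1]^q:\ \operatorname{dist}\{v(\xi),S\}\le\epsilon,\ \ \|\xi\|_\infty^s\le\epsilon\big\}.
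$$
Lebesgue measure is written $|\cdot|$.

**Proposition S1.** *If $\dim S\le d$, then $|E_s(S,\epsilon)|\le C\epsilon^{\rho_{d,s}}(1+|\log\epsilon|)^{q-1}$, where $C$ depends only on $q$ and $d$.*

Say that a set $E$ *contains a skew box* with sides $r_1,\dots,r_q>0$ if
$$
\exists a_1\ \forall z_1\in(0,1)\ \cdots\ \exists a_q\ \forall z_q\in(0,1):\quad(a_1+r_1z_1,\dots,a_q+r_qz_q)\in E .
$$
Thus $a_l$ may depend on $z_1,\dots,z_{l-1}$. The following slicing argument is in the spirit of the method of refinements of Christ (1998).

**Lemma S2.** *Let $E\subset[-1,1]^q$ belong to a fixed semialgebraic family, with $|E|>0$. Then $E$ contains a skew box with*
$$
r_1\cdots r_q\ge c\,|E|\big/\log^{q-1}(2^{q+2}/|E|),
$$
*where $c$ depends only on the family.*

*Proof.* We use induction on $q$. By Fact 1, each fibre of $E$ in the last coordinate has at most $n_0$ components, where $n_0$ depends only on the family. This settles $q=1$.

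For $q\ge2$, let $E^r\subset[-1,1]^{q-1}$ be the set of points whose fibre contains an open interval of length $r$. These sets form a semialgebraic family, and $\int_0^2|E^r|\,dr\ge|E|/n_0$. The range $r\le r_0=|E|/(2^qn_0)$ contributes at most $|E|/(2n_0)$. Hence some $r\in[r_0,2]$ satisfies
$$
r|E^r|\ge\frac{|E|}{2n_0\log(2/r_0)} .
$$
In particular $|E^r|\ge c|E|^2$, so $\log(2^{q+1}/|E^r|)\le C\log(2^{q+2}/|E|)$. Apply the induction hypothesis to $E^r$ and take $r_q=r$. ∎

*Proof of Proposition S1.* We may assume $\epsilon<1$ and, after enlarging $S$, that $\dim S=d$. Represent $S$ by an $(n-d)\times n$ matrix $B$ whose rows are an orthonormal basis of $S^\perp$. Then $\operatorname{dist}(v,S)=\|Bv\|$, and the sets $E_s(S,\epsilon)$ form a semialgebraic family.

Let $V(\epsilon)$ be the supremum of $r_1\cdots r_q$ over all $S$ and all skew boxes in $E_s(S,\epsilon)$. It is at most $2^q$, and it is positive because we may take $S\ni v(0)$. We shall prove
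$$
V(\epsilon)\le C\epsilon^{\rho_{d,s}}.\tag{2}
$$
This suffices. Either $|E_s(S,\epsilon)|\le\epsilon^{\rho_{d,s}}$, or the logarithm in Lemma S2 is at most $C(1+|\log\epsilon|)$ and (2) gives the claim.

*Step 1: an analytic family of nearly extremal boxes.* The function $V$ is semialgebraic. By Fact 1, choose semialgebraic $B(\epsilon)$ and $r_l(\epsilon)$ such that the corresponding set contains a skew box with $\prod_l r_l(\epsilon)\ge V(\epsilon)/2$. Then choose, successively, semialgebraic witnesses $a_l(\epsilon,z_1,\dots,z_{l-1})$. All these functions are bounded.

Apply Fact 2 and substitute $\epsilon=\tau^\nu$. We obtain convergent power series $\tilde B(\tau)$, $\tilde r_l(\tau)$ and
$$
\psi_l(\tau,z)=\tilde a_l(\tau,z_1,\dots,z_{l-1})+\tilde r_l(\tau)z_l,\qquad l=1,\dots,q.
$$
By continuity, $\tilde B(0)$ has orthonormal rows. For small $\tau>0$ and all $z$ near $z_0$, both $\|\tilde B(\tau)v(\psi(\tau,z))\|$ and $|\psi_l(\tau,z)|^s$ are at most $\tau^\nu$. Consequently,
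$$
\tilde B(\tau)v(\psi(\tau,z))\ \text{ and }\ \psi_l(\tau,z)^s\ \text{ are divisible by }\tau^\nu\tag{3}
$$
as power series. In particular, $\psi(0,z_0)=0$.

Let $\alpha_l$ be the order of vanishing of $\tilde r_l$ at zero, and put $\alpha=\sum_l\alpha_l$. Then $V(\epsilon)\le C\epsilon^{\alpha/\nu}$ for small $\epsilon$, and hence for all $\epsilon<1$. It remains to prove that $\alpha\ge\nu\rho_{d,s}$.

*Step 2: a large set of truncated solutions.* Let $\mathbb J=\mathbb C[\tau]/(\tau^\nu)$, so that $\mathbb J^q$ is a complex vector space of dimension $q\nu$. For $\theta\in\mathbb C$, define the algebraic set
$$
Z_\theta=\{\chi\in\mathbb J^q:\ \tilde B(\theta\tau)v(\chi)=0,\ \ \chi_l^s=0\text{ for all }l\},
$$
with all equations read in $\mathbb J$. These equations are polynomial in $\theta$ and the coefficients of $\chi$.

The substitution $z(\tau)\mapsto\psi(\tau,z(\tau))$ defines a holomorphic map from a neighbourhood of the constant $z_0$ in $\mathbb J^q$ to $\mathbb J^q$. By (3), its image lies in $Z_1$. Its differential at $z_0$ is multiplication by $\partial_z\psi(\tau,z_0)$, a triangular matrix with diagonal entries $\tilde r_l(\tau)$.

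Multiplication by $\tilde r_l$ on $\mathbb J$ has rank $\max(\nu-\alpha_l,0)$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, so the differential has rank at least $q\nu-\alpha$. The image therefore contains a complex submanifold of at least this dimension through $\chi^*(\tau)=\psi(\tau,z_0)$. Thus
$$
\dim_{\chi^*}Z_1\ge q\nu-\alpha .
$$

*Step 3: freezing the subspace.* For $\theta\ne0$, the substitution $\tau\mapsto\theta\tau$ is an automorphism of $\mathbb J$ and carries $Z_1$ onto $Z_\theta$. It sends $\chi^*$ to $\chi^*(\theta\tau)$, which tends to zero as $\theta\to0$. Fact 3 gives
$$
\dim_0Z_0\ge q\nu-\alpha .
$$

*Step 4: reduction to monomials.* The entries of $\tilde B(0)v(\xi)$ span a space of polynomials of dimension $n-d$. Give $\xi^\gamma$ the weight $\gamma'\omega$, where $\omega_l=(d+1)^{l-1}$. The monomials of degree at most $d$ then have distinct weights. By Gaussian elimination, the space has a basis
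$$
g_\gamma(\xi)=\xi^\gamma+\text{terms of larger weight},\qquad\gamma\in\mathcal G,
$$
where $\mathcal G$ contains all but $d$ of the multi-indices with $|\gamma|\le d$.

Let $\theta^\omega\xi$ be obtained by multiplying the $l$-th coordinate of $\xi$ by $\theta^{\omega_l}$. Then $g_\gamma^\theta(\xi)=\theta^{-\gamma'\omega}g_\gamma(\theta^\omega\xi)$ is a polynomial in $(\theta,\xi)$, and $g_\gamma^0(\xi)=\xi^\gamma$. Put
$$
Y_\theta=\{\chi\in\mathbb J^q:\ g_\gamma^\theta(\chi)=0\text{ for }\gamma\in\mathcal G,\ \ \chi_l^s=0\text{ for all }l\}.
$$
For $\theta\ne0$, the invertible linear map $\chi\mapsto\theta^\omega\chi$ carries $Y_\theta$ onto $Z_0$. A second application of Fact 3 gives
$$
\dim_0Y_0\ge q\nu-\alpha .\tag{4}
$$

*Step 5: counting.* Let $o_l$ be the order of $\chi_l$ in $\tau$, with $o_l=\nu$ if $\chi_l=0$. Then $\chi\in Y_0$ if and only if
$$
\gamma'o\ge\nu\ \text{ for all }\gamma\in\mathcal G,\qquad s\,o_l\ge\nu\ \text{ for all }l.\tag{5}
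$$
Hence $Y_0$ is a finite union of linear spaces, one of dimension $q\nu-\sum_l o_l$ for each $o\in\{0,\dots,\nu\}^q$ satisfying (5). By (4), some such $o$ has $\sum_l o_l\le\alpha$.

Set $w=o/\nu\in[1/s,1]^q$. Every $\gamma\in\Gamma(w)$ has $|\gamma|<s\le d$ and lies outside $\mathcal G$, so $\#\Gamma(w)\le d$. Therefore $\rho_{d,s}\le\sum_l w_l\le\alpha/\nu$, which proves (2). ∎

### S3. Proofs of Theorems 1, 2 and 6

We first pass from the Veronese map to a general $h$.

**Lemma S3.** *Under Assumptions B and C, there is a cube $K\subset[0,1]^q$ of side at least $c$ with the following property. If $S\subset\mathbb R^T$ has dimension at most $d\le D$ and $0<\epsilon\le1$, then*
$$
E=\{\xi\in K:\operatorname{dist}\{h(\xi),S\}\le\epsilon\}
$$
*is covered by at most $d$ sets of the form $a+E_d(S',C\epsilon)$, with $\dim S'\le d$.*

*Proof.* Let $W_a$ have columns $\partial^\gamma h(a)/\gamma!$, $|\gamma|\le d$. Take a cube $K\ni\xi_0$ whose side $c_0$ is a small constant. By Assumptions B and C, the smallest singular value of $W_a$ is at least $1/(2L)$ for all $a\in K$.

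Suppose that $a_0,\dots,a_d\in E$ are at mutual distances at least $\Delta>0$. On $K$, the remainder $h(\xi)-W_{\xi_0}v(\xi-\xi_0)$ and its derivatives up to order $d$ have norm at most $Cc_0$. By Fact 4, the remainder agrees at the $a_j$ with $\tilde Wv(\xi-\xi_0)$ for some matrix with $\|\tilde W\|\le Cc_0\le1/(2L)$. Hence, for every unit vector $\lambda\in\mathbb R^{d+1}$,
$$
\Big\|\sum_j\lambda_jh(a_j)\Big\|\ge\frac1{2L}\Big\|\sum_j\lambda_jv(a_j-\xi_0)\Big\|\ge c\Delta^d .
$$
For the last inequality, pair the sum with the coefficient vector, in powers of $\xi-\xi_0$, of
$$
\prod_{l\ne j}\frac{(\xi-a_l)'(a_j-a_l)}{\|a_j-a_l\|^2}.
$$
This vector has norm at most $C\Delta^{-d}$, and the pairing equals $\lambda_j$.

The projections of $h(a_0),\dots,h(a_d)$ on $S$ are linearly dependent. Some unit $\lambda$ therefore has $\|\sum_j\lambda_jh(a_j)\|\le\sqrt{d+1}\,\epsilon$, and so $\Delta\le C\epsilon^{1/d}$. Taking a maximal separated subset shows that $E$ is covered by at most $d$ balls of radius $C\epsilon^{1/d}$ with centres in $E$.

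Let $\xi\in E$ lie in the ball centred at $a$. Taylor's formula gives $\operatorname{dist}\{W_av(\xi-a),S\}\le C\epsilon$. The left inverse $W_a^+$ has norm at most $2L$, so $\operatorname{dist}\{v(\xi-a),W_a^+S\}\le C\epsilon$. Also $\|\xi-a\|_\infty^d\le C\epsilon$. Thus $\xi\in a+E_d(W_a^+S,C\epsilon)$. ∎

*Proof of Theorem 1.* (i) We treat a general $s\le d$, for later use. Let $w$ attain $\rho_{d,s}$ and let $\epsilon\le1$. Divide the unit cube into at most $2^q\epsilon^{-\rho_{d,s}}$ boxes with sides at most $\epsilon^{w_l}$.

In each box, expand $h$ to degree $s-1$ about a corner $a$. The remainder is at most $C\epsilon$, since $sw_l\ge1$. Each term with $\gamma\notin\Gamma(w)$ is also at most $C\epsilon$. The other terms lie in
$$
\operatorname{span}\{\partial^\gamma h(a):\gamma\in\Gamma(w)\},
$$
which has dimension at most $d$. Hence $k$ subspaces achieve uniform error $Ck^{-1/\rho_{d,s}}$. For $k<2^q$ this bound is trivial.

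For unequal dimensions, let $k_d=\#\{j:d_j=d\}$. Some $d$ has $k_d\epsilon_*^{\rho_d}\ge1/D$. Using only those subspaces, with $s=d$, gives error at most $Ck_d^{-1/\rho_d}\le C\epsilon_*$.

(ii) Put $\epsilon=c_1\underline\epsilon$ with $0<c_1<1$. Since $\rho\ge q/D$, we have $\epsilon_*\ge k^{-D/q}$. It follows that
$$
1+|\log\epsilon|\le C(1+|\log c_1|)\log3k,\qquad
\sum_j\epsilon^{\rho_{d_j}}\le(\epsilon/\epsilon_*)^\rho\le c_1^{q/D}(\log3k)^{-(q-1)} .
$$
By Lemma S3, the types in $K$ whose effects lie within $\epsilon$ of some $S_j$ are covered by at most $kD$ sets. By Proposition S1 and Assumption A, the probabilities of these sets sum to at most
$$
C\sum_j\epsilon^{\rho_{d_j}}(1+|\log\epsilon|)^{q-1}\le Cc_1^{q/D}(1+|\log c_1|)^{q-1}.\tag{6}
$$
Choose $c_1$ so that this is at most $P(K)/16$. Since $P(K)\ge c$, statement (ii) follows.

(iii) The covering sets belong to a semialgebraic family that depends only on $q$ and $D$. By Fact 5, their empirical probabilities sum to at most $P(K)/8+Ck\log N/N$, which is at most $P(K)/4$ for $k\le cN/\log N$. Hoeffding's inequality gives $P_N(K)\ge P(K)/2$ outside an event of probability at most $C/N$. This proves (iii).

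For equal dimensions $\epsilon_*=k^{-1/\rho_d}$, which gives (1). ∎

*Proof of Theorem 2.* (i) For a feasible $w$, let $n_l$ count the positive multiples of $e_l$ in $\Gamma(w)$. Then $\sum_l n_l\le d-1$ and $w_l\ge1/(n_l+1)\ge1-n_l/2$. Thus $\sum_l w_l\ge q-(d-1)/2$. Equality holds when $d-1$ weights equal $1/2$ and the others equal one.

(ii) By (i) and monotonicity, $\rho_d\le q/2$ for $d\ge q+1$. Suppose that $w_1\le\dots\le w_q$ and $\sum_l w_l<q/2$. We show that $\#\Gamma(w)\ge2q+1$.

There are $a\le b$ with $a+b=q+1$ and $w_a+w_b<1$. Then $\Gamma(w)$ contains $0$, the $e_j$ with $j\le b$, and the $e_l+e_j$ with $l\le a$ and $l\le j\le b$. Their number is
$$
1+b+ab-\frac{a(a-1)}2=2q+1+(a-1)\Big(q-1-\frac{3a}2\Big).
$$
As $q\ge2a-1$, this is at least $2q+1$ unless $(q,a)$ is $(3,2)$ or $(5,3)$, when it equals $2q$. In those two cases, if $w_{b+1}<1$ then $e_{b+1}$ is a further element. Otherwise $w_1+\dots+w_a<1/2$, so $w_1<1/4$ and $3e_1$ is a further element.

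Finally, $w=(1/3,1/2,\dots,1/2)$ has $\#\Gamma(w)=2q+1$ and sum $q/2-1/6$.

(iii) This is the volume argument of de Fernex et al. (2004). The cubes $\gamma+[0,1)^q$, $\gamma\in\Gamma(w)$, cover the simplex $\{z\ge0:z'w<1\}$. Hence
$$
d\ge\frac1{q!\prod_l w_l}\ge\frac{q^q}{q!\,(\sum_l w_l)^q}.
$$
Conversely, equal weights $1/j$ are feasible when $\binom{q+j-1}{q}\le d$. The largest such $j$ is asymptotic to $(q!\,d)^{1/q}$.

(iv) For $d=1$, each covering set in Lemma S3 has volume at most $C\epsilon^q$, so the logarithm can be omitted in (6).

Let $q=2$ and $d=4$, so that $\rho_d=1$. Let $S_a$ be the span of $h$, $\partial_1h$, $\partial_2h$ and $\partial_2^2h$ at $a$. Taylor's formula gives
$$
\operatorname{dist}\{h(\xi),S_a\}\le Cg(\xi-a),\qquad g(z)=\max(z_1^2,|z_1z_2|,|z_2|^3).
$$
If $a$ is uniform on the unit square and $u\le1/8$, then for every $\xi$ one quadrant of $\{a:g(\xi-a)\le u\}$ lies in the square. Therefore
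$$
\Pr\{g(\xi-a)\le u\}\ge\int_{u^{1/2}}^{u^{1/3}}\frac uz\,dz=\frac u6\log\frac1u .
$$
Take $k\ge64$ independent centres. For $u\le k^{-1/2}$, the probability that $\min_jg(\xi-a_j)>u$ is at most $\exp(-uk\log k/12)$. Since $g\le1$, integration gives $E\min_jg(\xi-a_j)^2\le C(k\log k)^{-2}$. Averaging over $\xi$ shows that some choice of centres attains this order. ∎

*Proof of Theorem 6.* The upper bound was obtained in the proof of Theorem 1(i), which used only derivatives up to order $s$.

For the lower bound, divide the unit cube into $J^q$ equal cubes with centres $a$, and put $\epsilon=J^{-s}$. Let $\varphi$ be smooth, supported in $(-1/2,1/2)^q$ and equal to one on $[-1/4,1/4]^q$. Define
$$
h(\xi)=c_0\Big(v(\xi),\ \big(\epsilon\,\varphi\{J(\xi-a)\}\big)_a\Big).
$$
The bumps have disjoint supports, so $h\in\mathcal C^s$ for a small constant $c_0$. Let $K$ be the union of the concentric cubes of side $1/(2J)$. Then $P(K)\ge c$.

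For $\dim S\le d$, consider the types in $K$ with $\operatorname{dist}\{h(\xi),S\}\le c_0\epsilon/(d+2)$. They meet at most $d$ of the cubes. Indeed, the effects of $d+1$ such types from different cubes have orthogonal bump parts, so every unit combination has norm at least $c_0\epsilon$. Their proximity to $S$ would give a unit combination of smaller norm.

In each cube, project on the first block of coordinates and use the fact that $v(\xi-a)$ is a bounded linear image of $v(\xi)$. The types in question then lie in $a+E_s(S',C\epsilon)$ for some $S'$ of dimension at most $d$.

Choose the smallest $J$ with $\epsilon\le c_1\{k(\log3k)^{q-1}\}^{-1/\rho_{d,s}}$. Then $\epsilon$ is at least $2^{-s}$ times this bound. By Proposition S1 and the calculation in (6), any $k$ subspaces capture at most half the mass of $K$ when $c_1$ is small. Hence $m_{k,d}\ge c\epsilon^2$. ∎

### S4. Proofs of Theorems 3–5

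In this section, norms and inner products of $T\times N$ matrices are those of $\|\cdot\|_{NT}$. Let $\mathbf E$ and $U_l$ be the matrices of the errors $\varepsilon_{it}$ and of the $l$-th coordinates of the $u_{it}$. Put
$$
H_\delta=H-\sum_l\delta_lM_l,\qquad\zeta_0=\{\log(NT)/(NT)\}^{1/2}.
$$
For $NT\ge3$, we have $\zeta_0\le\min(\zeta_k,\sqrt{\zeta_k})$. The next lemma is a standard covering argument of the kind used by Barron, Birgé & Massart (1999).

**Lemma S4.** *Fix $C_0$. With probability tending to one, for all $k\le N$, $\beta+\delta\in\mathcal B$ and $A\in\mathcal F_{k,d}$ with $\|A\|\le C_0$,*
$$
\big|Q(\beta+\delta,A)-\|\mathbf E\|^2-\delta'\Omega\delta-\|G\|^2\big|\le C\big(\sqrt{\zeta_k}\,\|G\|+\zeta_0\big),\tag{7}
$$
*where $G=H_\delta-A$.*

*Proof.* We have $Q(\beta+\delta,A)=\|\mathbf E-\sum_l\delta_lU_l+G\|^2$. Bernstein's inequality gives
$$
\Big\|\mathbf E-\sum_l\delta_lU_l\Big\|^2=\|\mathbf E\|^2+\delta'\Omega\delta+O(\zeta_0)
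$$
uniformly in $\delta$, and it also bounds $\|\mathbf E\|$ and $\|U_l\|$ by a constant. It remains to bound $\langle W,G\rangle$ for $W\in\{\mathbf E,U_1,\dots,U_p\}$.

Condition on the $\xi_i$ and $\mu_{it}$. Write the $i$-th column of $A$ as $F_{g_i}\lambda_i$, where each $F_j$ is a $T\times d$ matrix with orthonormal columns and $\|\lambda_i\|\le C_0\sqrt{NT}$. Round the entries of $\delta$, $F_j$ and $\lambda_i$ to a grid of mesh $(NT)^{-2}$. This replaces $G$ by a matrix $\tilde G$ with $\|G-\tilde G\|\le C/(NT)$. The number of possible $\tilde G$ is at most
$$
k^N(CNT)^{3(p+kdT+Nd)}\le\exp(CNT\zeta_k).
$$
Each $\langle W,\tilde G\rangle$ is sub-Gaussian with variance proxy $C\|\tilde G\|^2/(NT)$. A union bound over $\tilde G$ and $k$ gives $|\langle W,\tilde G\rangle|\le C\sqrt{\zeta_k}\|\tilde G\|$ with probability tending to one. Undoing the rounding costs at most $C\zeta_0$. ∎

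Each column of $\hat H_k$ is an orthogonal projection of the corresponding vector of residuals $y_{it}-x_{it}'\hat\beta_k$. Likewise, a best approximation to $H_\delta$ in $\mathcal F_{k,d}$ is a columnwise projection of $H_\delta$. All these matrices have bounded norm, so Lemma S4 applies to them. We work on its event and that of Theorem 1(iii).

*Proof of Theorem 3.* Write $\hat\delta=\hat\beta_k-\beta$ and $\hat G=H_{\hat\delta}-\hat H_k$. Since $\|H_\delta-H\|\le C\|\delta\|$, the loss $R_k$ is comparable to $\|\hat\delta\|^2+\|\hat G\|^2$.

Apply (7) at the estimator, and again at $\delta=0$ with a best approximation to $H$. Using $C\sqrt{\zeta_k}\|G\|\le\|G\|^2/2+C^2\zeta_k/2$ and Theorem 1(i), we obtain
$$
cR_k-C\zeta_k\le SSR_k-\|\mathbf E\|^2\le C\big(k^{-2/\rho_d}+\zeta_k\big)\qquad\text{for all }k\le N.\tag{8}
$$
This gives the upper bound. The lower bound follows from $R_k\ge\hat m_{k,d}$ and Theorem 1(iii). ∎

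*Proof of Theorem 4.* Let $\hat m(\delta)=\min_{A\in\mathcal F_{k,d}}\|H_\delta-A\|^2$ and $\Phi(\delta)=\delta'\Omega\delta+\hat m(\delta)$. The right side of (7) is at most $C\sqrt{\zeta_k}$, so
$$
\Phi(\hat\delta)\le\Phi(\delta)+C\sqrt{\zeta_k}\qquad\text{whenever }\beta+\delta\in\mathcal B.\tag{9}
$$

(i) Here $H_\delta=(I-\Pi)H$, where $\Pi=\sum_l\delta_l\Pi_l$. The set $\mathcal F_{k,d}$ is invariant under left multiplication by invertible matrices. If $\|\Pi\|_{op}<1$, it follows that $\hat m(\delta)\ge(1-\|\Pi\|_{op})^2\hat m(0)$. Thus $\hat m(\delta)\ge(1-C\|\delta\|)\hat m(0)$ for every $\delta$. Taking $\delta=0$ in (9) yields
$$
c\|\hat\delta\|^2\le C\|\hat\delta\|\,\hat m_{k,d}+C\sqrt{\zeta_k}.
$$
The claim follows from Theorem 1(i).

(ii) Now $\Phi(\delta)=\Omega\delta^2+(1-\delta)^2\hat m_{k,d}$. Its minimizer is $\delta^*=\hat m_{k,d}/(\Omega+\hat m_{k,d})\in[0,1]$, and $\Phi(\hat\delta)-\Phi(\delta^*)\ge\Omega(\hat\delta-\delta^*)^2$. Apply (9) and Theorem 1. ∎

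*Proof of Theorem 5.* Here $\zeta_k$ is of order $k\log N/N$. Compare $\hat k$ with $k=\lceil(N/\log N)^{\rho_d/(2+\rho_d)}\rceil$ and use (8). If $\kappa$ exceeds the constant $C$ on the left of (8) by at least one, then
$$
R_{\hat k}+\zeta_{\hat k}\le C(\log N/N)^{2/(2+\rho_d)} .
$$
This proves the upper bound. It also shows that $\hat k\le Ck_0$, where $k_0=N^{\rho_d/(2+\rho_d)}$. The lower bound of Theorem 3 then applies to $\hat k$ and forces $\hat k\ge k_0(\log N)^{-C}$. This proves the limit for $\log\hat k/\log N$.

It remains to bound every $R_k$ from below. For $k\le k_0\log N$, Theorem 3 suffices.

For $k_0\log N<k\le N$, put $j=\lfloor k/2\rfloor$ and construct a competitor $A$ as follows. Use $j$ lines to fit the first $j$ columns of $H+\mathbf E$ exactly. Approximate the other columns of $H$ with $k-j$ subspaces from Theorem 1(i). Let $\mathbf E^{(j)}$ retain only the first $j$ columns of $\mathbf E$, and let $G_k$ be $H-A$ with those columns set to zero. Then
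$$
Q(\beta,A)-\|\mathbf E\|^2=-\|\mathbf E^{(j)}\|^2+2\langle\mathbf E,G_k\rangle+\|G_k\|^2 .
$$
The matrix $G_k$ is independent of the errors, and $\|G_k\|^2\le Ck^{-2/\rho_d}=o(k/N)$ uniformly in this range. By Bernstein's inequality and a union bound over $k$, with probability tending to one,
$$
\|\mathbf E^{(j)}\|^2=\sigma^2j/N+O(\zeta_0),\qquad\langle\mathbf E,G_k\rangle=O(\zeta_0).
$$
Since $\zeta_0=o(k/N)$, we obtain $SSR_k-\|\mathbf E\|^2\le-ck/N$.

Applying (7) at the estimator gives $ck/N\le C\sqrt{\zeta_k}\,\|\hat G\|$. Therefore
$$
R_k\ge c\|\hat G\|^2\ge\frac{ck}{N\log N}\ge\frac{ck_0}N=cN^{-2/(2+\rho_d)} .\qquad∎
$$
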